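\documentclass{article}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumptionI}{Assumption I}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Xn}{X^{(n)}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}

\title{Sharp Convergence Rates for Realizations of\\ Isotropic and Stationary Gaussian Fields}
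\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Winkle, Steinwart, and Haasdonk showed that a posterior variance of order $n^{-\alpha}$, $\alpha>1$, yields an error of order $n^{(1-\alpha)/2}$ for the realizations of a Gaussian random variable. This exceeds the posterior standard deviation by a factor $\sqrt n$. We determine how far the factor can be reduced, in the uniform norm, for continuous stationary Gaussian fields. On $[0,1]^d$ with $d\ge2$, for every radial positive definite kernel on $\R^d$ and arbitrary linear observations, a variance bound $c_n=n^{-\alpha+o(1)}$ with $\alpha>0$ implies an expected error of at most $(1+o(1))\sqrt{2\kappa c_n\ln n}$, where $\kappa=d/(d-1)$. For isotropic fields on a product of spheres of dimensions $d_i\ge2$ the same holds with $\kappa=\sum_i d_i/(d_i-1)$. We construct examples showing that both constants are optimal. For each such field we also determine the minimal error from the minimal posterior variances, up to constant factors in the error and in $n$. In contrast, the factor $\sqrt n$ cannot be reduced for general stationary kernels on the cube, or for radial kernels when $d=1$. For stationary fields on a compact connected homogeneous manifold, it is needed if and only if the fundamental group is infinite.
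\end{abstract}

\section{Introduction}\label{sec:intro}

Kriging reconstructs a Gaussian random field from finitely many observations and comes with its own measure of accuracy, the posterior variance \cite{RW}. This quantity can be computed before any data are collected, and design methods such as the $P$-greedy algorithm aim at making its maximum $\sigma_n^2$ small \cite{SH}. However, the variance describes the error at one location at a time. To control a whole realization, one needs to know how much larger than $\sigma_n$ the uniform error can be.

Two general answers are available. Winkle, Steinwart, and Haasdonk \cite{WSH} treat arbitrary Gaussian random variables in separable Banach spaces and arbitrary linear observations. If $\sigma_n^2\le c_n$ for a sufficiently regular summable sequence, they bound the error by a multiple of $\sum_{j>n}\sqrt{c_{j-1}-c_j}$. For $c_n=n^{-\alpha}$ this requires $\alpha>1$ and costs a factor $\sqrt n$. Wang, Tuo, and Wu \cite{WTW} obtain the factor $\sqrt{\ln(1/\sigma_n)}$ for point evaluations of stationary fields whose spectral density satisfies a moment condition. The two bounds are compared in \cite[Section 4]{WSH}, and neither dominates the other. All concrete kernels considered there, namely Mat\'ern kernels, Gaussian kernels, and kernels on products of spheres, are isotropic. It is therefore natural to ask what symmetry alone, without any smoothness assumption, does to the factor $\sqrt n$.

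In this paper, we show that stationarity on the cube does not help at all, whereas isotropy in dimension at least two reduces the factor to $\sqrt{\ln n}$. For the first statement, we construct a stationary field and a sequence of points that attain the bound of \cite{WSH}, for every sequence $(c_n)$ admitted there, up to an absolute constant and a shift of the index by two. For the second, we prove matching upper and lower bounds for each isotropic field, with constants that do not depend on the kernel. Under polynomial decay of the variance, the worst case factor is asymptotically $\sqrt{2\kappa\ln n}$, where $\kappa=d/(d-1)$ on the cube and $\kappa=\sum_i d_i/(d_i-1)$ on a product of spheres of dimensions $d_i\ge 2$. These expressions become infinite when a dimension equals one, and then the factor $\sqrt n$ returns. On a general compact connected homogeneous manifold, the fundamental group decides between the two cases.

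The improvement is not confined to polynomial decay. For the Gaussian kernel on $[0,1]^d$, $d\ge2$, the factors $n^{(d-1)/(2d)}$ and $n^{1/(2d)}$ compared in \cite{WSH} can both be replaced by $\sqrt{\ln n}$. For $P$-greedy points this is the exact order for all $n$ outside a set of density zero.

The main step in the upper bound is an inverse estimate (Lemma \ref{lem:inverse}). An isotropic field cannot contain a high frequency without containing all its rotations, and these are too many to be learned from few observations. A small posterior variance therefore forces the field to be close to a polynomial of controlled degree. The lower bound for individual fields rests on a second observation (Lemma \ref{lem:spread}): for a stationary field, no choice of observations makes the posterior variance much smaller on most of the domain than a proportional number of observations can make it everywhere.

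Several ideas come from earlier work. The series in our main theorem resembles the Salem--Zygmund condition for random Fourier series \cite{SZ}. Its relation to continuity, to rearrangements of the coefficients, and to Fernique's theorem \cite{Fer} is developed by Marcus and Pisier \cite{MP}. Those results concern the prior, while the posterior fields studied here are no longer stationary. Our stationary example is a lacunary series, estimated by Sidon's classical inequality \cite{Zyg}. The contrast between tori and semisimple groups is familiar from the theory of lacunary sets \cite{Cec}, and the order $\sqrt{\ln r}$ of the supremum of a random spherical harmonic of degree $r$ is known, see \cite{BL}. Finally, Lemma \ref{lem:spread} adapts the maximal volume argument of Neumayer and Ullrich \cite{NU}, whose theorem we also use to select points.

Section \ref{sec:prelim} fixes the notation and lists the tools we quote. The results are stated in Section \ref{sec:results} and applied to the examples of \cite{WSH} in Section \ref{sec:examples}. Section \ref{sec:proofs} contains the proofs, except for three auxiliary lemmas that are deferred to Appendix \ref{sec:appendix}.

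\section{Preliminaries}\label{sec:prelim}

We work on a probability space $(\Omega,\mathcal A,\mu)$ and write $\|\cdot\|_2$ for the norm of $L^2(\mu)$. A \emph{Gaussian field} on a compact metric space $T$ is a centered Gaussian random variable $X$ with values in $(C(T),\|\cdot\|_\infty)$. Its kernel is $k_X(t,s):=\E X(t)X(s)$. Unless stated otherwise, $c,C>0$ denote constants that depend only on $T$ and on the group acting on it, and that may change from line to line. We write $a\asymp b$ if $a/b$ is bounded above and below by positive constants, and $a\sim b$ if $a/b\to1$.

\subsection*{Conditioning and Minimal Errors}

Let $\cG\subset L^2(\mu)$ be a closed space of centered Gaussian variables that contains the values of all fields under consideration. For a subspace $V\subset\cG$ with orthonormal basis $v_1,\dots,v_n$ and orthogonal projection $P_V$, we set
\[
R_VX:=X-\E(X\mid V)=X-\sum_{i=1}^nv_i\,\E(v_iX),\qquad \sigma_V(X):=\sup_{t\in T}\dist(X(t),V).
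\]
Thus $(R_VX)(t)=X(t)-P_VX(t)$. Given functionals $(e_j')\subset C(T)'$, we take $V=\spn\{e_1'(X),\dots,e_n'(X)\}$ and write $\Xn:=\E(X\mid V)$ and $\sigma_n:=\sigma_V(X)$. Points of $T$ are identified with point evaluations. By \cite[Equation (2)]{WSH},
\[
\sigma_n^2=\|\cov(X)-\cov(\Xn)\|_{C(T)'\to C(T)}.
\]
The minimal posterior standard deviation and the minimal error are
\[
w_n(X):=\inf_{\dim V\le n}\sigma_V(X),\qquad \ell_n(X):=\inf_{\dim V\le n}\E\|R_VX\|_\infty .
\]
The first is a Kolmogorov width, and the second is the first moment version of the approximation numbers in \cite{LL}. For all functionals we have $w_n(X)\le\sigma_n$ and $\ell_n(X)\le\E\|X-\Xn\|_\infty$. Since $X-\Xn$ is symmetric and independent of the data, no other function of the same data has a smaller expected error than $\Xn$.

If $X=Y+Z$ with independent Gaussian fields $Y$ and $Z$, then
\begin{equation}\label{eq:mono}
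w_n(X)\ge w_n(Y)\qquad\text{and}\qquad\ell_n(X)\ge\ell_n(Y).
\end{equation}
Indeed, let $\cG_Y$ be the closed span of the values of $Y$, and let $V'$ be the projection of $V$ onto $\cG_Y$. The projection onto $\cG_Y\ominus V'$ is a conditional expectation and maps $(R_VX)(t)$ to $(R_{V'}Y)(t)$, so Jensen's inequality applies. The case $Z=0$ shows that $w_n$ and $\ell_n$ do not depend on the choice of $\cG$.

For a probability measure $\rho$ on $T$, let $\lambda_1(k,\rho)\ge\lambda_2(k,\rho)\ge\dots$ be the eigenvalues of the integral operator $S_k$ with kernel $k$ on $L^2(\rho)$. Ky Fan's maximum principle gives, for $\dim V\le n$,
\begin{equation}\label{eq:kyfan}
\int_T\|P_VX(t)\|_2^2\dd\rho(t)\le\sum_{j\le n}\lambda_j(k_X,\rho),\qquad
w_n(X)^2\ge\tail_n(k_X,\rho):=\sum_{j>n}\lambda_j(k_X,\rho).
\end{equation}
Moreover, $\tail_n(k,\rho)$ is the minimum of $\tr((I-Q)S_k)$ over orthogonal projections $Q$ of rank at most $n$. As this trace is linear in $k$, the tail of a mixture of kernels is at least the mixture of their tails.

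Finally, for a finite set $F\subset T$ let $V(F):=\spn\{X(t):t\in F\}$. By \cite[Theorem 2.1]{NU},
\begin{equation}\label{eq:NU}
\inf_{|F|\le m}\sigma_{V(F)}(X)\le\frac{m+1}{m-n+1}\,w_n(X),\qquad m\ge n\ge1.
\end{equation}

\subsection*{Gaussian Suprema}

Let $\xi_1,\dots,\xi_N\in\cG$, and let $Z$ be a Gaussian field. We use the following facts, see \cite{BLM} for the first three and \cite[Theorem 2.1.1]{Tal} for the last.
\begin{itemize}
\item[(G1)] $\E\max_i|\xi_i|\le\sqrt{2\ln(2N)}\,\max_i\|\xi_i\|_2$.
\item[(G2)] (Sudakov--Fernique) If $\|\xi_i-\xi_j\|_2\ge a\sqrt2$ for $i\ne j$, then $\E\max_i\xi_i\ge a\gamma_N$. Here $\gamma_N\sim\sqrt{2\ln N}$ is the expected maximum of $N$ independent standard normal variables.
\item[(G3)] (Concentration) For $\tau>0$, we have $\|Z\|_\infty\le\E\|Z\|_\infty+\sqrt{2\tau}\sup_t\|Z(t)\|_2$ with probability at least $1-\e^{-\tau}$.
\item[(G4)] (Majorizing measures) There are sets $T_k\subset T$ with $|T_k|\le2^{2^k}$ such that, with an absolute constant $C$,
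\[
\sup_{t\in T}\sum_{k\ge0}2^{k/2}\min_{s\in T_k}\|Z(t)-Z(s)\|_2\le C\,\E\|Z\|_\infty .
\]
\end{itemize}

\subsection*{Stationarity and Isotropy}

We consider two kinds of domains. The first is the cube $T=[0,1]^d$ with Lebesgue measure $\lambda$. Here $X$ is \emph{stationary} if $k_X(t,s)=\phi(t-s)$ for a continuous positive definite function $\phi$ on $\R^d$. The second is a \emph{homogeneous manifold}, by which we mean a compact connected manifold $T$ of positive dimension with a smooth transitive action of a compact connected Lie group $G$. Here $\lambda$ is the invariant probability measure, and $X$ is \emph{stationary} if $k_X(gt,gs)=k_X(t,s)$ for all $g\in G$.

\begin{assumptionI}
The Gaussian field $X$ is stationary, and one of the following holds.
\begin{itemize}
\item[\textup{(I1)}] $T=[0,1]^d$ with $d\ge2$, and $\phi$ is radial. We set $\kappa:=d/(d-1)$.
\item[\textup{(I2)}] $T=\Sp^{d_1}\times\dots\times\Sp^{d_p}$ with $p\ge1$ and all $d_i\ge2$, and $G=\prod_i SO(d_i+1)$. We set $\kappa:=\sum_{i}d_i/(d_i-1)$.
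\item[\textup{(I3)}] $T$ is a homogeneous manifold with finite fundamental group. We set $\kappa:=\dim G$.
\end{itemize}
\end{assumptionI}

Case (I2) is contained in (I3). We list it separately because of its smaller value of $\kappa$.

\section{Main Results}\label{sec:results}

We first state a two-sided estimate and derive from it the bound for polynomial decay. We then give the two constructions that limit further improvement. For a nonincreasing sequence $a=(a_j)$ of nonnegative numbers and $n\ge2$, we write
\[
\Phi_n(a):=a_n\sqrt{\ln n}+\sum_{j=n+1}^\infty\frac{a_j}{j\sqrt{\ln j}},
\]
and we abbreviate $w:=(w_j(X))$.

\begin{theorem}\label{thm:main}
There are $c,C>0$ and $K\in\mathbb N$, depending only on $T$ and $G$, such that for every $X$ satisfying Assumption I, all functionals $(e'_j)\subset C(T)'$, and all $n\ge2$,
\begin{equation}\label{eq:main}
c\,\Phi_{Kn}(w)\le\ell_n(X)\le\E\|X-\Xn\|_\infty\le C\bigg(\sigma_n\sqrt{\ln n}+\sum_{j=n+1}^\infty\frac{w_j(X)}{j\sqrt{\ln j}}\bigg).
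\end{equation}
Moreover, $\ell_n(X)\le C\,\Phi_n(w)$. The first inequality in \eqref{eq:main} holds for every stationary field on a cube or a homogeneous manifold.
\end{theorem}

Under Assumption I, the minimal variances thus determine the minimal error, up to constant factors in the error and in $n$. In particular, $Kn$ functionals that minimize the posterior variance up to a constant factor have an expected error of at most a constant multiple of $\ell_n(X)$. Since $w_j(X)\le\sigma_j$, any bound on the posterior variances can be inserted on the right of \eqref{eq:main}. For polynomial decay we also obtain the leading constant.

\begin{corollary}\label{cor:poly}
Let $X$ satisfy Assumption I, and let $(e_j')\subset C(T)'$ be such that $\sigma_n^2\le c_n$ for all $n$, where $c_n=n^{-\alpha+o(1)}$ for some $\alpha>0$. Then there is a sequence $\varepsilon_n\to0$, depending only on $T$, $G$, and $(c_n)$, such that for all $n\ge2$ and $\tau>0$ we have $\E\|X-\Xn\|_\infty\le(1+\varepsilon_n)\sqrt{2\kappa c_n\ln n}$ and
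\[
\mu\Big(\|X-\Xn\|_\infty\le(1+\varepsilon_n)\sqrt{2\kappa\,c_n\ln n}+\sqrt{2\tau c_n}\Big)\ge1-\e^{-\tau}.
\]
\end{corollary}

The next theorem shows that $\kappa$ cannot be decreased on cubes or on products of spheres. We make no such claim for the value $\kappa=\dim G$ in (I3).

\begin{theorem}\label{thm:sharp}
Let $T$ and $\kappa$ be as in \textup{(I1)} or \textup{(I2)}, and let $\alpha>0$. There exist a field $X$ satisfying this case of Assumption I, points $(t_j)\subset T$ with $\sigma_n^2=n^{-\alpha+o(1)}$, and integers $n_k\to\infty$ such that
\[
\ell_{n_k}(X)\sim\E\|X-X^{(n_k)}\|_\infty\sim\sigma_{n_k}\sqrt{2\kappa\ln n_k}.
\]
\end{theorem}

Without Assumption I the situation is different. Under the hypotheses on $(c_j)$ in the following theorem, together with $(c_j)\in\ell^1$ and $c_j/\sqrt{c_{j-1}-c_j}\to0$, it is shown in \cite[Theorem 3.3]{WSH} that the bounds $\sigma_j^2\le c_j$ imply
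\begin{equation}\label{eq:WSH}
\mu\bigg(\|X-\Xn\|_\infty\le\sqrt{5\max\{1,\tau\}}\sum_{j=n+1}^\infty\sqrt{c_{j-1}-c_j}\bigg)\ge1-\e^{-\tau}.
\end{equation}
This sum is needed even for point evaluations of stationary fields.

\begin{theorem}\label{thm:lacunary}
Let $T=[0,1]^d$ with $d\ge1$, or let $T$ be a homogeneous manifold with infinite fundamental group. Let $(c_j)_{j\ge0}$ be positive and nonincreasing, and let $(\sqrt{c_{j-1}-c_j})$ be nonincreasing and summable. Then there exist a stationary Gaussian field $X$ and points $(t_j)\subset T$ such that, for all $n\ge1$,
\[
\sigma_n^2\le c_n\qquad\text{and}\qquad\ell_n(X)\ge\frac14\sum_{j=n+3}^\infty\sqrt{c_{j-1}-c_j}.
\]
\end{theorem}

For $d=1$ every stationary kernel is radial, so the restriction $d\ge2$ in (I1) is necessary. The theorem also shows that both the exponent and the condition $\alpha>1$ in \cite[Corollary 3.4]{WSH} are optimal on these domains.

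\begin{corollary}\label{cor:lacunary}
Let $T$ be as in Theorem \ref{thm:lacunary}.
\begin{itemize}
\item[\textup{(i)}] For every $\alpha>1$ there are a stationary field and points with $\sigma_n^2\le(n+1)^{-\alpha}$ and $\ell_n(X)\ge c(\alpha)\, n^{(1-\alpha)/2}$ for all $n\ge1$, where $c(\alpha)>0$.
\item[\textup{(ii)}] For every sequence $\varepsilon_n\to0$ there are a stationary field and points with $\sigma_n^2=o(1/n)$ and $\ell_n(X)\ge\varepsilon_n$ for all $n\ge1$.
\end{itemize}
\end{corollary}

\begin{remark}
Corollaries \ref{cor:poly} and \ref{cor:lacunary} cover all homogeneous manifolds. For stationary fields with $\sigma_n^2=O(n^{-\alpha})$, $\alpha>1$, the rate $n^{(1-\alpha)/2}$ is best possible if the fundamental group is infinite. If it is finite, the rate improves to $n^{-\alpha/2}\sqrt{\ln n}$.
\end{remark}

\section{Examples}\label{sec:examples}

We revisit the three families of kernels discussed in \cite[Section 4]{WSH}.

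\subsection{Sobolev Covariance}

Let $X$ have a Mat\'ern kernel on $[0,1]^d$, $d\ge2$, whose native space is $H^s$ with $s>d/2$. The $P$-greedy points, where $t_{n+1}$ maximizes the posterior variance given $t_1,\dots,t_n$, satisfy $\sigma_n^2\le C_1n^{1-2s/d}$ for some $C_1>0$, see \cite{SH}. For any functionals with this property, Corollary \ref{cor:poly} gives
\[
\E\|X-\Xn\|_\infty\le(1+o(1))\sqrt{\frac{2dC_1}{d-1}}\;n^{\frac12-\frac sd}\sqrt{\ln n}.
\]
For Mat\'ern kernels and point evaluations this order is known from \cite{WTW}. The same inequality now holds for every radial kernel that admits the variance bound, whether or not it has a spectral density.

\subsection{Gaussian Covariance}

Let $k_X(t,s)=\e^{-|t-s|^2}$ on $[0,1]^d$, $d\ge2$. Here the $P$-greedy points satisfy $\sigma_n^2\le c_n:=C_1\e^{-C_2n^{1/d}}$, see \cite{SH}. The resulting error bounds have the order $n^{(d-1)/(2d)}\sqrt{c_n}$ in \cite{WSH} and $n^{1/(2d)}\sqrt{c_n}$ in \cite{WTW}. Neither power of $n$ is needed.

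\begin{corollary}\label{cor:gauss}
For the Gaussian kernel on $[0,1]^d$, $d\ge2$, all functionals, and all $n\ge2$, we have
\[
\E\|X-\Xn\|_\infty\le C\sigma_n\sqrt{\ln n}.
\]
For $P$-greedy points, $\E\|X-\Xn\|_\infty\ge c\,\sigma_n\sqrt{\ln n}$ for all $n$ outside a set of natural density zero.
\end{corollary}

\subsection{Products of Spheres}

Isotropic fields on $\Sp^{d_1}\times\Sp^{d_2}$ are studied in \cite{ACGPW}, and their $L^2$-error is treated in \cite[Section 4.4]{WSH}. In the uniform norm, it matters whether one factor is a circle. Suppose that $\sigma_n^2\le(n+1)^{-\alpha}$. On $\Sp^2\times\Sp^2$ we have $\kappa=4$, so the expected error is at most $(1+o(1))\,n^{-\alpha/2}\sqrt{8\ln n}$ for every $\alpha>0$. On $\Sp^2\times\Sp^1$, the natural domain for seasonal data on the globe, it can be of order $n^{(1-\alpha)/2}$ if $\alpha>1$, and it can decay arbitrarily slowly if $\alpha\le1$. The kernels of these examples can be taken to depend only on the geodesic distance in the circle factor.

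\section{Proofs of main results}\label{sec:proofs}

We proceed in four steps. We first prove the inverse estimate and deduce an upper bound by chaining. We then show that the posterior variance of a stationary field is spread over the domain, which completes the proof of Theorem \ref{thm:main} and its corollaries. The third and fourth steps are the constructions for Theorems \ref{thm:sharp} and \ref{thm:lacunary}.

\subsection*{Inverse Estimate}

In case (I1) we need some notation. Let $t_*$ be the center of the cube, let $\mathrm d\theta$ be the uniform probability measure on $\Sp^{d-1}$, and set
\[
\psi_r(t,s):=\int_{\Sp^{d-1}}\e^{\ii r\langle t-s,\theta\rangle}\dd\theta,\qquad r\ge0 .
\]
The spectral measure $\Lambda$ of $\phi$ is rotation invariant. Hence $k_X=\int\psi_r\dd\nu(r)$, where $\nu$ is the image of $\Lambda$ under $\omega\mapsto|\omega|$. The decay of Bessel functions \cite{Wat} gives
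\begin{equation}\label{eq:decay}
|\psi_r(t,s)|\le C(r|t-s|)^{-(d-1)/2}.
\end{equation}
Since $|x|^{-(d-1)}$ is locally integrable on $\R^d$, we have $\sum_j\lambda_j(\psi_r,\lambda)^2=\iint\psi_r^2\le Cr^{1-d}$, and therefore
\begin{equation}\label{eq:HS}
\sum_{j\le m}\lambda_j(\psi_r,\lambda)\le C\sqrt{m\,r^{1-d}}.
\end{equation}
We regard $L^2(\Lambda;\mathbb C)$ as a real Hilbert space. The map $X(t)\mapsto\e^{\ii\langle t-t_*,\cdot\rangle}$ extends to a linear isometry $J$ from the closed span of the values of $X$ into this space. Its adjoint $J^*$ is a contraction with $J^*J=I$. For $t\in T$ and $M\ge1$, Taylor's formula and $M!\ge(M/\e)^M$ yield
\begin{equation}\label{eq:taylor}
\big|\e^{\ii\langle t-t_*,\omega\rangle}-h_M(t,\omega)\big|\le\bigg(\frac{\e\sqrt d\,|\omega|}{2M}\bigg)^M,\qquad
h_M(t,\omega):=\sum_{j<M}\frac{(\ii\langle t-t_*,\omega\rangle)^j}{j!}.
\end{equation}

\begin{lemma}\label{lem:inverse}
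In each case of Assumption I there are finite dimensional spaces $\cP_1\subset\cP_2\subset\dots\subset C(T)$, independent of $X$, with the following properties.
\begin{itemize}
\item[\textup{(a)}] For $\eta\in(0,1)$ and $m\ge1$ there is a set $N\subset T$ with $|N|\le C_\eta m^\kappa$ and $\max_{t\in N}|f(t)|\ge(1-\eta)\|f\|_\infty$ for all $f\in\cP_m$.
\item[\textup{(b)}] For $m\ge1$ there is a $\cP_m$-valued Gaussian field $U_m$ with $U_m(t)\in\cG$ and $\|X(t)-U_m(t)\|_2\le2w_m(X)$ for all $t\in T$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Case \textup{(I1)}.} Let $L:=\lceil A_1m^{1/(d-1)}\rceil$ and $M:=A_2L$, where the integers $A_1,A_2\ge2$ depend only on $d$ and are chosen below. Let $\cP_m$ consist of the polynomials of degree less than $M$. The substitution $t_i=(1+\cos\vartheta_i)/2$ turns $f\in\cP_m$ into a trigonometric polynomial, whose partial derivatives are bounded by $M\|f\|_\infty$ by Bernstein's inequality. A grid of mesh $\eta/(dM)$ in $\vartheta\in[0,\pi]^d$ thus gives (a), because $M^d\le Cm^\kappa$.

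For (b) we apply \eqref{eq:kyfan} with two different measures. If $A_1$ is large enough, then \eqref{eq:HS} and $\psi_r(t,t)=1$ give $\tail_m(\psi_r,\lambda)\ge1/2$ for all $r>L$. Integrating with respect to $\nu$, we obtain
\begin{equation}\label{eq:high}
\nu((L,\infty))\le2\tail_m(k_X,\lambda)\le2w_m(X)^2 .
\end{equation}
Next, let $\rho$ be the uniform probability measure on the sphere $t_*+\frac12\Sp^{d-1}\subset T$. By Lemma \ref{lem:bessel}, for $0<r\le L$ at least $L^{d-1}/(d-2)!$ of the eigenvalues $\lambda_j(\psi_r,\rho)$ are bounded below by $(c_*r/L)^{4L}$, where $c_*\in(0,1)$ depends only on $d$. For $A_1$ large enough this number exceeds $m$, and hence
\begin{equation}\label{eq:low}
\int_{[0,L]}(c_*r/L)^{4L}\dd\nu(r)\le\tail_m(k_X,\rho)\le w_m(X)^2 .
\end{equation}
Choose $A_2$ with $\e\sqrt d/(2A_2)\le c_*$, and define $U_m(t):=J^*\big(h_M(t,\cdot)\mathbf 1_{\{|\cdot|\le L\}}\big)$. This is a polynomial in $t$ of degree less than $M$ with coefficients in $\cG$. By \eqref{eq:taylor}, \eqref{eq:high}, \eqref{eq:low}, and $2M\ge4L$,
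\[
\|X(t)-U_m(t)\|_2^2\le\nu((L,\infty))+\int_{[0,L]}(c_*r/L)^{2M}\dd\nu(r)\le3w_m(X)^2 .
\]

\emph{Cases \textup{(I2)} and \textup{(I3)}.} In case (I3), Lemma \ref{lem:group} allows us to replace $G$ by its commutator subgroup, so we may assume that $G$ is semisimple. In both cases, let $\cP_m$ be the sum of all irreducible $G$-invariant subspaces of $C(T)$ of dimension at most $2m$.

In case (I2), the irreducible subspaces are the tensor products of spaces of spherical harmonics. The harmonics of degree $j$ on $\Sp^{d}$ span a space of dimension at least $j^{d-1}/(d-1)!$, see \cite{AH}. Along a great circle in the $i$-th factor, every $f\in\cP_m$ is therefore a trigonometric polynomial of degree at most $M_i:=Cm^{1/(d_i-1)}$. By Bernstein's inequality, a product of $\eta/(pM_i)$-nets of the factors has the norming property in (a). Such a product can be chosen with at most $C_\eta\prod_iM_i^{d_i}\le C_\eta m^\kappa$ points.

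In case (I3), fix an $\mathrm{Ad}$-invariant inner product on the Lie algebra of $G$. Consider the complexification of a representation of dimension at most $2m$. By the representation theory of $\mathfrak{sl}_2$, each weight takes on each coroot an integer value of modulus less than $2m$. Since $G$ is semisimple, the coroots span the complexified Cartan subalgebra, so all weights have norm at most $Cm$. Only finitely many irreducible representations have this property, and $\cP_m$ is finite dimensional by the Peter--Weyl theorem, see \cite{BtD} for these facts. Every element $\xi$ of the Lie algebra is conjugate to an element of the Cartan subalgebra. For $f\in\cP_m$, the function $s\mapsto f(\exp(s\xi)t)$ is thus a finite exponential sum with real frequencies bounded by $Cm|\xi|$. Bernstein's inequality for such sums gives
\[
|f(\exp(\xi)t)-f(t)|\le Cm|\xi|\,\|f\|_\infty .
\]
Applying an $\eta/(Cm)$-net of $G$ to one point of $T$ yields (a).

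It remains to prove (b). The covariance operator on $L^2(\lambda)$ commutes with $G$. The closure of its range is therefore an orthogonal sum of finite dimensional irreducible spaces $H_i\subset C(T)$, on which it acts by scalars $\beta_i>0$. The projections $X_i$ of $X$ onto these spaces are independent, and $X(t)=\sum_iX_i(t)$ in $L^2(\mu)$ by Mercer's theorem. Let $U_m$ be the sum of the $X_i$ with $\dim H_i\le2m$. Then $Z:=X-U_m$ is stationary and independent of $U_m$. Its variance is constant and hence equals the trace
\[
v=\sum_{\dim H_i>2m}\beta_i\dim H_i .
\]
Each eigenvalue of its covariance operator is thus at most $v/(2m)$. By \eqref{eq:mono} and \eqref{eq:kyfan}, we conclude that $w_m(X)^2\ge w_m(Z)^2\ge v/2$.
\end{proof}

We repeatedly use a dyadic form of $\Phi$. Since $\sum_{m<j\le m^2}(j\sqrt{\ln j})^{-1}\asymp\sqrt{\ln m}$ for $m\ge2$, the monotonicity of $a$ gives, with absolute constants,
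\begin{equation}\label{eq:dyadic}
\Phi_m(a)\asymp\sum_{k\ge0}a_{m_k}\sqrt{\ln m_k},\qquad m_k:=m^{2^k}.
\end{equation}

\begin{lemma}\label{lem:upper}
Under Assumption I, for every finite dimensional $V\subset\cG$, every $m\ge2$, and every $\eta\in(0,1)$,
\[
\E\|R_VX\|_\infty\le\frac{\sigma_V(X)}{1-\eta}\sqrt{2\ln(2C_\eta m^\kappa)}+C'_\eta\,\Phi_m(w),
\]
where $C_\eta$ and $C_\eta'$ depend only on $\eta$, $T$, and $G$.
\end{lemma}

\begin{proof}
We may assume that $\Phi_m(w)<\infty$. The field $Z_k:=R_VU_{m_k}$ takes values in $\cP_{m_k}$. As $I-P_V$ is a contraction, we have $\|(R_VX)(t)-Z_k(t)\|_2\le2w_{m_k}$ for all $t$. Lemma \ref{lem:inverse}(a) and (G1) give
\[
\E\|Z_0\|_\infty\le\frac{\sigma_V(X)+2w_m}{1-\eta}\sqrt{2\ln(2C_\eta m^\kappa)},\qquad
\E\|Z_{k+1}-Z_k\|_\infty\le\frac{4w_{m_k}}{1-\eta}\sqrt{2\ln(2C_\eta m_k^{2\kappa})}.
\]
By \eqref{eq:dyadic}, the sequence $(Z_k)$ converges in $L^1(\mu,C(T))$. Its limit is $R_VX$ because $w_{m_k}\to0$. Summing the estimates proves the claim.
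\end{proof}

\subsection*{Spread of the Posterior Variance}

\begin{lemma}\label{lem:spread}
Let $X$ be stationary. Set $K_0:=2^{d+2}$ on the cube and $K_0:=4$ on a homogeneous manifold. Then, for all $q\ge1$ and all $V\subset\cG$ with $\dim V\le q$,
\[
\int_T\dist(X(t),V)\dd\lambda(t)\ge\tfrac14\,w_{K_0q}(X).
\]
\end{lemma}

\begin{proof}
Let $m:=K_0q$, and assume that $w_m>0$. It suffices to show that
\[
A:=\{t\in T:\dist(X(t),V)<w_m/2\}
\]
has measure at most $1/2$. Choose $s_0,\dots,s_m\in T$ that maximize the Gram determinant of $X(s_0),\dots,X(s_m)$. The maximum is positive, since the values of $X$ span a space of dimension greater than $m$. Varying one point at a time, we see that each $X(s_i)$ is farthest from the span of the other $m$ vectors among all values of $X$. Its distance from this span is therefore at least $w_m$. This property depends only on the Gram matrix and passes to subfamilies.

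We claim that fewer than $2q$ points of any translate of $(s_0,\dots,s_m)$ lie in $A$. Here a translate is $(s_i+h)_i$ with $h\in\R^d$, or $(gs_i)_i$ with $g\in G$. Otherwise, let $x_1,\dots,x_{2q}$ be the values of $X$ at $2q$ such points, and let $W$ be their span. By stationarity, they form a basis of $W$ whose dual basis $y_1,\dots,y_{2q}\in W$ satisfies $\|y_i\|_2\le1/w_m$. The orthogonal projection $Q$ onto $W\cap V^\perp$ has rank at least $q$, and $\|Qx_i\|_2\le\dist(x_i,V)<w_m/2$. This leads to the contradiction
\[
q\le\tr Q=\sum_{i=1}^{2q}\langle Qx_i,y_i\rangle<q .
\]

We now average the number of points in $A$ over translates. On a homogeneous manifold, Haar measure gives $(m+1)\lambda(A)\le2q$. On the cube, we take $h$ uniform in $[-1,1]^d$. Since $A-s_i\subset[-1,1]^d$, this gives $(m+1)2^{-d}\lambda(A)\le2q$. In both cases $\lambda(A)\le1/2$.
\end{proof}

\subsection*{Proof of the Main Theorem and its Corollaries}

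\begin{proof}[Proof of Theorem \ref{thm:main}]
The last inequality in \eqref{eq:main} follows from Lemma \ref{lem:upper} with $m=n$ and $\eta=1/2$, since $w_n\le\sigma_n$. Taking the infimum over $V$ in the same lemma gives $\ell_n(X)\le C\Phi_n(w)$.

For the lower bound, let $X$ be stationary and $\dim V\le n$. Apply (G4) to $Z:=R_VX$, and set $V_k:=V+V(T_k)$. For $s\in T_k$ we have $\|Z(t)-Z(s)\|_2\ge\dist(X(t),V_k)$. Integrating over $t$ and using Lemma \ref{lem:spread}, we find
\[
\E\|R_VX\|_\infty\ge c\sum_{k\ge0}2^{k/2}\,w_{K_0(n+2^{2^k})} .
\]
Let $K:=2K_0$, and let $k_0\ge0$ be maximal with $2^{2^{k_0}}\le n$. For $k=k_0+i$ with $i\ge0$ we have
\[
K_0\big(n+2^{2^k}\big)\le(Kn)^{2^i}\qquad\text{and}\qquad2^k\ge2^{i-1}\log_2n\ge c\ln\big((Kn)^{2^i}\big).
\]
By \eqref{eq:dyadic}, the sum is at least $c\,\Phi_{Kn}(w)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
Fix $\eta\in(0,1)$ and apply Lemma \ref{lem:upper} with $m:=\lceil n^{1+\eta}\rceil$. From $w_j\le\sqrt{c_j}$ we get $\Phi_m(w)\le m^{-\alpha/2+o(1)}=o(\sqrt{c_n})$. Hence
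\[
\E\|X-\Xn\|_\infty\le\bigg(\frac{\sqrt{1+\eta}}{1-\eta}+o(1)\bigg)\sqrt{2\kappa c_n\ln n},
\]
uniformly in $X$ and the functionals. As $\eta$ is arbitrary, the bound on the expectation follows, and (G3) gives the bound in probability.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
By Lemma \ref{lem:gausswidth} and \cite{SH}, for $n\ge2$,
\begin{equation}\label{eq:gausswidth}
\exp(-Cn^{1/d}\ln n)\le w_n\le C\exp(-cn^{1/d}).
\end{equation}
In \eqref{eq:dyadic} with $m=n$, the terms with $k\ge1$ thus sum to at most $C\exp(-cn^{2/d})\le Cw_n$. Hence $\Phi_n(w)\le Cw_n\sqrt{\ln n}$, and Theorem \ref{thm:main} gives the upper bound.

Now let $(t_j)$ be $P$-greedy points and $Z:=X-\Xn$. For $n<i<j\le n+m$ we have
\[
\|Z(t_j)-Z(t_i)\|_2\ge\dist\big(X(t_j),V(\{t_1,\dots,t_{j-1}\})\big)=\sigma_{j-1}\ge\sigma_{n+m}.
\]
By (G2), $\E\|Z\|_\infty\ge c\,\sigma_{n+m}\sqrt{\ln m}$. Given $N\ge2$, take $m:=\lceil N^{1/4}\rceil$. Telescoping, $\sigma_j\le1$, and \eqref{eq:gausswidth} with $d\ge2$ show that
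\[
\sum_{n=1}^N\ln\frac{\sigma_n}{\sigma_{n+m}}\le m\ln\frac1{\sigma_{N+m}}=O(N^{3/4}\ln N).
\]
All summands are nonnegative. Hence $\sigma_{n+m}\ge\sigma_n/2$ for all but $o(N)$ indices $n\le N$. Since $\ln m\ge\frac14\ln n$, the lower bound holds for these indices, with a constant independent of $N$.
\end{proof}

\subsection*{Optimality of the Constant}

The example is a sum of fields, each of which uses a single frequency in every factor of $T$. In dimension $d$, a wave of frequency $r$ has about $r^{d-1}$ degrees of freedom but about $r^d$ nearly uncorrelated values. This is the origin of the ratio $d/(d-1)$.

\begin{lemma}\label{lem:block}
Let $T$ and $\kappa$ be as in \textup{(I1)} or \textup{(I2)}. There are $C_0\ge2$, $c,\gamma>0$, and fields $Y_D$, $D\ge1$, of constant variance one that satisfy this case of Assumption I and have the following properties.
\begin{itemize}
\item[\textup{(a)}] $w_j(Y_D)\le\exp(-cj^\gamma)$ for all $j\ge C_0D$, and $\E\|Y_D\|_\infty\le C\sqrt{\ln(2D)}$.
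\item[\textup{(b)}] If $D\to\infty$ and $n=o(D)$, then $w_n(Y_D)\to1$ and $\ell_n(Y_D)\ge(1-o(1))\sqrt{2\kappa\ln D}$.
\end{itemize}
\end{lemma}

\begin{proof}
On the cube, let $Y_D$ have the kernel $\psi_r$ with $r:=D^{1/(d-1)}$. This kernel is smooth, so $Y_D$ has continuous paths. On the product of spheres, let $\kappa_i:=d_i/(d_i-1)$ and
\[
Y_D(t_1,\dots,t_p):=\sum_{i=1}^p\sqrt{\kappa_i/\kappa}\;Z_i(t_i).
\]
Here the $Z_i$ are independent, and $Z_i$ is the isotropic Gaussian spherical harmonic on $\Sp^{d_i}$ of degree $r_i:=\lceil D^{1/(d_i-1)}\rceil$ and variance one. The corresponding spaces of harmonics have dimension $\asymp D$.

(a) On the product of spheres, $w_j(Y_D)=0$ for $j\ge C_0D$. On the cube, $\Lambda$ is carried by $r\Sp^{d-1}$. On this sphere, the functions $h_M(t,\cdot)$ lie in the space of complex polynomials of degree less than $M$, which has real dimension at most $CM^{d-1}$. Taking the image of this space under $J^*$ and using \eqref{eq:taylor}, we get $w_j(Y_D)\le\e^{-M}$ whenever $CM^{d-1}\le j$ and $M\ge\e^2\sqrt d\,r/2$. This proves the first estimate with $\gamma=1/(d-1)$. In both cases, the second estimate follows from Lemma \ref{lem:upper} with $V=\{0\}$ and $m=\lceil C_0D\rceil$.

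(b) Let $Z$ be either $Y_D$ on the cube or one of the $Z_i$. We write $d$, $r$, and $\lambda$ for the dimension, the frequency, and the uniform measure belonging to $Z$. Set $\varrho(t,s):=|t-s|$ on the cube and $\varrho(t,s):=\min\{|t-s|,|t+s|\}$ on the sphere. Then
\begin{equation}\label{eq:corr}
|k_Z(t,s)|\le C\big(r\varrho(t,s)\big)^{-(d-1)/2}.
\end{equation}
On the cube this is \eqref{eq:decay}. On the sphere, $k_Z(t,s)$ is the normalized Gegenbauer polynomial of degree $r$ evaluated at $\cos\vartheta=\langle t,s\rangle$. Its modulus is at most $C(r\sin\vartheta)^{-(d-1)/2}$, see \cite[Chapter 2]{AH}, and $\sin\vartheta\ge\varrho(t,s)/\sqrt2$.

Let $V\subset\cG$ be any space of dimension at most $n$. By \eqref{eq:kyfan}, the integral $\int\|P_VZ(t)\|_2^2\dd\lambda(t)$ is at most $Cn/D$ on the sphere. On the cube it is at most $C\sqrt{n/D}$, by \eqref{eq:HS}. Fix a small $\eta>0$. For large $D$, uniformly in $V$, the set
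\[
A:=\{t:\|P_VZ(t)\|_2\le\eta\}
\]
therefore has measure at least $1/2$. By \eqref{eq:corr} there is a constant $B_\eta$ such that $|k_Z(t,s)|\le\eta$ whenever $\varrho(t,s)\ge B_\eta/r$. Comparing volumes, we see that a maximal $B_\eta/r$-separated subset of $A$ has at least $c_\eta r^d$ points. Any two of them satisfy
\[
\|(R_VZ)(t)-(R_VZ)(s)\|_2\ge\sqrt{2-2\eta}-2\eta .
\]
Since $\eta$ is arbitrary and $d\ln r\sim\frac d{d-1}\ln D$, (G2) gives, uniformly in $V$,
\[
\E\sup_t(R_VZ)(t)\ge(1-o(1))\sqrt{\tfrac{2d}{d-1}\ln D}.
\]
This is the bound on $\ell_n$ for the cube. On the product of spheres, the variables $t_i$ can be optimized separately, so that
\[
\E\sup_t(R_VY_D)(t)=\sum_{i=1}^p\sqrt{\frac{\kappa_i}\kappa}\;\E\sup_{t_i}(R_VZ_i)(t_i)
\ge(1-o(1))\sum_{i=1}^p\frac{\kappa_i}{\sqrt\kappa}\sqrt{2\ln D}.
\]
The last sum equals $\sqrt{2\kappa\ln D}$. Finally, a point of $A$, or of the product of the sets $A$, satisfies $\|P_VY_D(t)\|_2\le C\eta$. Hence $w_n(Y_D)\to1$.
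\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Set $D_k:=\e^{k^2}$ and $b_k:=(k^3D_k)^{-\alpha}$, and define
\[
X:=\sum_{k=1}^\infty\sqrt{b_k}\;Y_{D_k}
\]
with independent summands. By Lemma \ref{lem:block}(a), the series converges in $L^1(\mu,C(T))$, and its sum satisfies Assumption I. Let $q_k:=\lceil C_0D_k\rceil$. Using $q_k$ dimensions for each of the first $k$ summands gives
\[
w_{kq_k}(X)\le\exp(-cq_k^\gamma)\sum_{i\le k}\sqrt{b_i}+\sum_{i>k}\sqrt{b_i}=(1+o(1))\sqrt{b_{k+1}}.
\]
By \eqref{eq:NU}, there are sets $F_k$ of $k^2q_k$ points with $\sigma_{V(F_k)}(X)\le(1+o(1))\sqrt{b_{k+1}}$. Let $(t_j)$ list $F_1,F_2,\dots$ in this order, and let $n_k:=\sum_{i\le k}|F_i|$. Then $n_k\asymp k^2D_k=o(D_{k+1})$. We apply \eqref{eq:mono} and Lemma \ref{lem:block}(b) to the summand with index $k+1$ and obtain
\begin{equation}\label{eq:sharp}
w_{n_k+1}(X)\ge(1-o(1))\sqrt{b_{k+1}},\qquad
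\ell_{n_k+1}(X)\ge(1-o(1))\sqrt{2\kappa\,b_{k+1}\ln D_{k+1}}.
\end{equation}
It follows that $\sigma_{n_k}^2\sim b_{k+1}$. We have $\ln n_k\sim\ln D_{k+1}\sim k^2$ and $\ln b_{k+1}\sim-\alpha k^2$. Since $(\sigma_n)$ is nonincreasing, this implies $\sigma_n^2=n^{-\alpha+o(1)}$. Moreover, \eqref{eq:sharp} gives $\ell_{n_k}(X)\ge(1-o(1))\,\sigma_{n_k}\sqrt{2\kappa\ln n_k}$. Corollary \ref{cor:poly} with $c_n:=\sigma_n^2$ provides the matching upper bound.
\end{proof}

\begin{remark}
The constant is also optimal for a pure power bound, if points may be repeated. Let $v_k:=\sigma_{V(F_k)}(X)^2\sim b_{k+1}$ and $N_k:=\lfloor v_k^{-1/\alpha}\rfloor\sim k^3D_{k+1}$, so that $N_{k-1}+|F_{k+1}|=o(N_k)$. For large $k$, place $F_{k+1}$ in consecutive positions ending at $N_k$, and fill all other positions with one fixed point. Then $\sigma_n^2\le v_k\le(n+1)^{-\alpha}$ for $N_{k-1}\le n<N_k$ and large $k$. At time $n=N_k-|F_{k+1}|$, at most $n_k+1$ different points have been used. By \eqref{eq:sharp}, the expected error is then at least $(1-o(1))\sqrt{2\kappa n^{-\alpha}\ln n}$.
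\end{remark}

\subsection*{The Stationary Example}

\begin{proof}[Proof of Theorem \ref{thm:lacunary}]
We use a continuous surjection $\chi:T\to\R/2\pi\Z$. On the cube, let $\chi$ be $2\pi$ times the first coordinate. On a homogeneous manifold, take $\chi$ from Lemma \ref{lem:group}. Let $a_k:=\sqrt{c_{2k}-c_{2k+1}}$, let $g_1,g_2,\dots$ be independent standard normal variables, and define
\[
X:=Y\circ\chi,\qquad Y(x):=\sum_{k=1}^\infty a_k\big(g_{2k-1}\cos(4^{k-1}x)+g_{2k}\sin(4^{k-1}x)\big).
\]
The series converges absolutely in $L^1(\mu,C(\R/2\pi\Z))$. The kernel of $X$ is $\sum_ka_k^2\cos(4^{k-1}(\chi(t)-\chi(s)))$, so $X$ is stationary.

Choose points with $\chi(t_1)=0$ and $\chi(t_j)=2^{2-j}\pi$ for $j\ge2$. The terms with index greater than $k$ take the same value at $t_1$, $t_{2k}$, and $t_{2k+1}$. Up to contributions of the terms with index less than $k$, the differences $X(t_{2k})-X(t_1)$ and $X(t_{2k+1})-X(t_1)$ therefore equal
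\[
-2a_kg_{2k-1}\qquad\text{and}\qquad a_k(g_{2k}-g_{2k-1}),
\]
respectively. By induction, the first $n$ observations determine all terms with $2k+1\le n$. Hence
\[
\sigma_n^2\le\sum_{2k\ge n}a_k^2\le\sum_{j>n}(c_{j-1}-c_j)\le c_n .
\]

For the lower bound we recall Sidon's inequality. If $f(x)=\sum_k\rho_k\cos(4^{k-1}x-\varphi_k)$ with summable $\rho_k\ge0$, then $\|f\|_\infty\ge\frac12\sum_k\rho_k$. Indeed, the Riesz product $\prod_{k\le N}(1+\cos(4^{k-1}x-\varphi_k))$ is nonnegative with mean one, and its product with $f$ has mean $\frac12\sum_{k\le N}\rho_k$.

Let $\dim V\le n$, and set $\xi_j:=g_j-P_Vg_j$ and $\theta_j:=\|P_Vg_j\|_2^2$. Then $0\le\theta_j\le1$ and $\sum_j\theta_j\le n$, and we have $\E|\xi_j|=\sqrt{2(1-\theta_j)/\pi}\ge\sqrt{2/\pi}\,(1-\theta_j)$. The field $R_VX$ arises from $X$ by replacing each $g_j$ by $\xi_j$. Since $\chi$ is onto, Sidon's inequality gives
\[
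\E\|R_VX\|_\infty\ge\frac12\sum_{k\ge1}a_k\,\E\frac{|\xi_{2k-1}|+|\xi_{2k}|}{\sqrt2}
\ge\frac1{2\sqrt\pi}\sum_{j\ge1}a_{\lceil j/2\rceil}(1-\theta_j)
\ge\frac14\sum_{j>n}a_{\lceil j/2\rceil}.
\]
The last step uses that $(a_k)$ is nonincreasing. Since $a_{\lceil j/2\rceil}\ge\sqrt{c_{j+1}-c_{j+2}}$, the assertion follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lacunary}]
For (i), apply Theorem \ref{thm:lacunary} to the convex sequence $c_j=(j+1)^{-\alpha}$, for which $\sqrt{c_{j-1}-c_j}\asymp j^{-(\alpha+1)/2}$. For (ii), choose a positive, convex, decreasing null sequence $(y_j)_{j\ge0}$ with $y_{n+2}\ge4\varepsilon_n$. Then $u_j:=y_{j-1}-y_j$ is positive, nonincreasing, and summable, so that $u_j=o(1/j)$. The sequence $c_n:=\sum_{j>n}u_j^2\le u_{n+1}y_n=o(1/n)$ is admissible in Theorem \ref{thm:lacunary}, which gives $\ell_n(X)\ge y_{n+2}/4\ge\varepsilon_n$.
\end{proof}

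\appendix
\section{Appendix}\label{sec:appendix}

We prove the two eigenvalue estimates used above and a standard fact on group actions.

\begin{lemma}\label{lem:bessel}
Let $d\ge2$, and let $\rho$ be the uniform probability measure on $t_*+\frac12\Sp^{d-1}$. There is a constant $c_*\in(0,1)$, depending only on $d$, such that for all integers $L\ge1$ and all $0<r\le L$, at least $L^{d-1}/(d-2)!$ of the eigenvalues $\lambda_j(\psi_r,\rho)$ are bounded below by $(c_*r/L)^{4L}$.
\end{lemma}

\begin{proof}
Let $x:=r/2$. After identifying the sphere with $\Sp^{d-1}$, the integral operator of $\psi_r$ equals $BB^*$, where $B$ has the kernel $\e^{\ii x\langle u,\theta\rangle}$. By the Funk--Hecke formula, $B$ multiplies the spherical harmonics of degree $l$ by a number of modulus
\[
\zeta_l=\Gamma(d/2)\,(2/x)^{d/2-1}|J_\beta(x)|,\qquad\beta:=l+d/2-1,
\]
where $J_\beta$ is the Bessel function. Its positive zeros $z_k$ satisfy $z_k>\beta$ and $\sum_kz_k^{-2}=1/(4\beta+4)$, and
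\[
J_\beta(x)=\frac{(x/2)^\beta}{\Gamma(\beta+1)}\prod_{k\ge1}\Big(1-\frac{x^2}{z_k^2}\Big),
\]
see \cite[Chapter XV]{Wat}. Let $L\le l\le2L$. Then $x\le L/2\le\beta/2$. Since $1-y\ge\e^{-2y}$ on $[0,1/4]$, the product is at least $\exp(-x^2/(2\beta+2))\ge\e^{-l/8}$. Hence
\[
\zeta_l\ge\e^{-l/8}\Big(\frac r4\Big)^l\frac{\Gamma(d/2)}{\Gamma(l+d/2)}
\ge\bigg(\frac{\e^{-1/8}\,r}{4l+2d}\bigg)^l\ge\Big(\frac{c_*r}L\Big)^{2L},\qquad c_*:=\frac{\e^{-1/8}}{8+2d}.
\]
The eigenvalue $\zeta_l^2$ has multiplicity at least $l^{d-2}/(d-2)!$. Summing over $L\le l\le2L$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:gausswidth}
For $k_X(t,s)=\e^{-|t-s|^2}$ on $[0,1]^d$ and $n\ge2$, we have $w_n(X)\ge\exp(-Cn^{1/d}\ln n)$.
\end{lemma}

\begin{proof}
Let $N:=\lfloor n^{1/d}\rfloor+1$, and let $\rho$ be the uniform probability measure on $\{0,1/N,\dots,(N-1)/N\}^d$. The kernel matrix of this grid is the $d$-th Kronecker power of $A:=(\e^{-(i-j)^2/N^2})_{0\le i,j<N}$. Since $N^d>n$, \eqref{eq:kyfan} gives $w_n^2\ge(\lambda_{\min}(A)/N)^d$.

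For a unit vector $u\in\R^N$, set $f(z):=\sum_{j<N}u_jz^j$. The spectral density of $\e^{-x^2}$ is bounded below on $[0,1]$, so
\[
u^\top Au\ge c\int_0^1|f(\e^{\ii\omega/N})|^2\dd\omega=c\int_0^{1/N}\sum_{l=0}^{N-1}|f(z_l(\omega))|^2\dd\omega,\qquad z_l(\omega):=\e^{\ii(\omega+l/N)/N}.
\]
For fixed $\omega$, the nodes $z_l(\omega)$ are at least $1/(2N^2)$ apart. Lagrange interpolation therefore gives
\[
1\le\max_{|z|=1}|f(z)|\le(4N^2)^{N-1}\sum_{l=0}^{N-1}|f(z_l(\omega))|.
\]
It follows that $\lambda_{\min}(A)\ge cN^{-2}(4N^2)^{-2N}$, which implies the assertion.
\end{proof}

\begin{lemma}\label{lem:group}
Let $T$ be a homogeneous manifold. If $\pi_1(T)$ is finite, then the commutator subgroup $G'$ of $G$, which is compact, connected, and semisimple, acts transitively on $T$. If $\pi_1(T)$ is infinite, then there are a continuous surjection $\chi:T\to\R/2\pi\Z$ and a homomorphism $\chi_0:G\to\R/2\pi\Z$ such that $\chi(gt)=\chi_0(g)+\chi(t)$ for all $g\in G$ and $t\in T$.
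\end{lemma}

\begin{proof}
The stated properties of $G'$ and the compactness of its universal cover are classical, see \cite{BtD}. Write $T=G/G_0$ with a closed subgroup $G_0$.

Suppose that $G'G_0=G$. Then $G'$ acts transitively, and so does its universal cover. The group $\pi_1(T)$ is the component group of a stabilizer in this compact Lie group, and is thus finite.

Suppose that $G'G_0\ne G$. The subgroup $G'G_0$ is closed and contains $G'$, so it is normal and $G/(G'G_0)$ is a nontrivial torus. A nontrivial character of this torus gives a surjective continuous homomorphism $\chi_0$ that vanishes on $G_0$, and we set $\chi(gG_0):=\chi_0(g)$. If $\pi_1(T)$ were finite, $\chi$ would lift to a continuous, hence bounded, real function on $T$. But along an orbit of a one-parameter subgroup on which $\chi_0$ is nontrivial, such a lift is affine and nonconstant. Thus $\pi_1(T)$ is infinite.

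The two cases are exhaustive, so both assertions follow.
\end{proof}

\end{document}
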